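\documentclass[11pt]{article}
\usepackage[hmargin=0.8in,vmargin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\dt}{\Delta t}
\newcommand{\dx}{\Delta x}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title{Sharp Worst-Case Decay Rates for Boundary Stabilization of Linear Hyperbolic Balance Laws with Non-Diagonal Dissipative Sources}
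\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much a dissipative source can slow down boundary stabilization. Chu, Herty, and Kurganov obtained a decay rate for the upwind scheme that is independent of a diagonal positive definite source matrix, and stated that diagonality can be dropped. We consider strictly hyperbolic $p\times p$ linear systems with constant coefficients, $m\ge1$ positive and $p-m\ge1$ negative speeds, and a strictly dissipative boundary feedback. Among positive definite, not necessarily symmetric, source matrices of norm at most $\beta$, the worst decay rate is shown to be of exact order $\beta^{-2d}$ as $\beta\to\infty$, where $d=\min\{p-1,\,2m,\,2(p-m)\}$. For the upwind scheme with small time steps, the order is $\dx+\beta^{-2d}$; when $p=2m$ and the inverse speeds do not sum to zero, sharpness is proved for $\dx\le\beta^{-2p}$. For $p=2m$ and a fixed CFL number in an explicit range, $\dx\sim\beta^{-2p}$ is the threshold for stability of the scheme for all such sources. Finally, with a Gaussian skew-symmetric source, the mean square of the norm of the solution operator decays as a stretched exponential with exponent $1/(d+1)$.
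\end{abstract}

\section{Introduction}
Boundary feedback stabilization of one-dimensional hyperbolic systems is usually established with exponentially weighted Lyapunov functions; see, e.g., \cite{BC16,CBA08}. Their discrete counterparts, introduced in \cite{BH13}, give explicit decay rates for the upwind scheme. Source terms are more delicate, because the weights have to be compatible with the source matrix. Sufficient conditions were found in \cite{DBC12} at the continuous level and in \cite{GS17,BW20} at the discrete level, while limitations of the method and of boundary stabilization itself were identified in \cite{BC11,GG19}.

Recently, Chu, Herty, and Kurganov \cite{CHK25} developed the discrete theory for random systems. In \cite[Appendix C]{CHK25}, they add a source $-Bu$ with a diagonal positive definite matrix $B$ and recover the decay rate they had obtained for $B=0$. According to \cite[Remark C.2]{CHK25}, the conclusion remains valid for non-diagonal positive definite $B$. This is a natural expectation, since such a source never increases the energy. It can, however, keep the energy away from the boundary, where the feedback acts. We therefore ask which decay rate can be guaranteed for all positive definite $B$ with $\|B\|\le\beta$. Here and below, a real matrix $B$ is called positive definite if $v^\top Bv>0$ for all real $v\ne0$; symmetry is not required.

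Partial answers are available in several fields. For each fixed $B$, exponential stability follows from the theory of port-Hamiltonian systems; see \cite{VZGM09,JZ12,AJ14}. The Gronwall argument in $x$ behind these results gives a rate that is exponentially small in $\beta$, and explicit rates based on multipliers were derived in \cite{MM24}. For symmetric $B$, the classical overdamping effect (see, e.g., \cite{CZ94}) produces rates of order $\beta^{-1}$. In optics, skew-symmetric couplings are used to trap light, and the rate $\beta^{-2}$ for two counter-propagating waves goes back to \cite{KS72}. Degenerate band edges, at which four modes coalesce, give quality factors growing like the fifth power of the length \cite{FV05,NOC17}, which corresponds to $\beta^{-4}$ in our scaling. An exponent close to seven was reported in \cite{KSKP21} for resonator arrays tuned to their length. We are not aware of a result that identifies the worst possible rate for a general system.

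This paper gives such a result for linear strictly hyperbolic systems with constant coefficients and a strictly dissipative feedback. Suppose that $m\ge1$ of the $p$ speeds are positive and $p-m\ge1$ are negative. We prove that, for large $\beta$, the worst decay rate is of order
\begin{equation}\label{1.1}
\beta^{-2d},\qquad d:=\min\{p-1,\;2m,\;2(p-m)\}.
\end{equation}
Both bounds hold for every choice of the speeds and of the feedback. For instance, the exponent $2d$ equals $2$ for $2\times2$ systems, $4$ if $p\ge3$ and only one wave travels to the left, and $2p-2$ if $p=2m$. In the linear case, the exponential stability asserted in \cite[Remark C.2]{CHK25} thus persists, but the rate does not, and \eqref{1.1} is its sharp replacement.

For the upwind scheme with small time steps, we prove a decay rate of order $\dx+\beta^{-2d}$. This order is again sharp, with one restriction: if $p=2m$ and the inverse speeds do not sum to zero, we show sharpness only for $\dx\le\beta^{-2p}$. There are two further consequences. First, for $p=2m$ and a fixed CFL number in an explicit range, the scheme needs of order $\beta^{2p}$ cells to be stable for all admissible sources. Second, an arbitrarily small Gaussian skew-symmetric source turns exponential decay into stretched exponential decay, in the mean square of the operator norm.

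The proofs use several known tools. The stability estimate relies on invariant semidefinite subspaces in an indefinite metric \cite{AI89,GLR05} and on the resolvent method of \cite{Wei21}. The examples are built from long Jordan blocks, as is the frozen mode regime of \cite{FV05}. The new ingredients are a two-point inequality with the optimal power of $\beta$ and a splitting of the Jordan block, within real skew-symmetric sources and for prescribed speeds, that produces the profile $\sin^d(\pi x)$.

We describe the systems and the scheme in \S\ref{sec2} and establish the decay estimates in \S\ref{sec3}. Their sharpness is proved in \S\ref{sec4}, with one algebraic construction postponed to Appendix \ref{appa}. The two consequences and some explicit examples are presented in \S\ref{sec5}, and the remaining questions are listed in \S\ref{sec6}.

\section{An Overview of the Balance Laws and Their Discretization}\label{sec2}
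In this section, we fix the setting, which is the linear case of \cite[Appendix C]{CHK25} with full source and feedback matrices. We study
\begin{equation}\label{2.1}
u_t+\Lambda u_x=-Bu,\qquad x\in[0,1],\quad t>0,
\end{equation}
where $B\in\R^{p\times p}$ is independent of $x$ and $t$, and $\Lambda=\diag(\Lambda_1,\ldots,\Lambda_p)$ satisfies
\begin{equation}\label{2.2}
\Lambda_p<\ldots<\Lambda_{m+1}<0<\Lambda_m<\ldots<\Lambda_1,\qquad 1\le m\le p-1.
\end{equation}
We split $u=(u^+,u^-)$ according to the signs of the speeds, denote the corresponding coordinate projections by $\Pi_\pm$, and set
$$
J:=\Pi_+-\Pi_-,\qquad |\Lambda|:=J\Lambda,\qquad \lambda:=\max_i|\Lambda_i|,\qquad r:=\min\{m,p-m\}.
$$
The number in \eqref{1.1} is then $d=2r$ if $p\ne2m$, and $d=2r-1=p-1$ if $p=2m$.

The feedback is given by a real matrix $\cK$:
\begin{equation}\label{2.3}
\begin{pmatrix}u^+(t,0)\\u^-(t,1)\end{pmatrix}=\cK\begin{pmatrix}u^+(t,1)\\u^-(t,0)\end{pmatrix},\qquad
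\widehat\cK:=|\Lambda|^{1/2}\cK|\Lambda|^{-1/2},\qquad\|\widehat\cK\|<1.
\end{equation}
This includes $\cK=\diag(\kappa_1,\ldots,\kappa_p)$ with $|\kappa_i|<1$, which is the feedback used in \cite[Appendix C]{CHK25}. Conditions \eqref{2.2} and \eqref{2.3} are assumed throughout. The admissible sources are
$$
\cB_\beta:=\big\{B\in\R^{p\times p}:\ B+B^\top\ge0,\ \|B\|\le\beta\big\},\qquad\beta\ge1.
$$

We allow complex-valued solutions. The Euclidean norm is denoted by $|\cdot|$, and $\|\cdot\|$ stands for the $L^2(0,1)$-norm or an operator norm. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\Lambda$, $\cK$, and, where it appears, the CFL bound $\theta$.

If $U_L,U_R\in\C^p$ satisfy \eqref{2.3} in place of $u(t,0),u(t,1)$, then
\begin{equation}\label{2.4}
U_R^*\Lambda U_R-U_L^*\Lambda U_L\ge c\big(|U_L|^2+|U_R|^2\big).
\end{equation}
Indeed, the left-hand side equals $|y|^2-|\widehat\cK y|^2$ with $y=|\Lambda|^{1/2}(U_R^+,U_L^-)$. For $B\in\cB_\beta$, the operator $H_B:=\Lambda\partial_x+B$, defined on the $H^1$-functions that satisfy \eqref{2.3}, is m-accretive, so that $e^{-tH_B}$ is a contraction semigroup; see, e.g., \cite{JZ12}.

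Let $\dx=1/M$, $x_j=j\dx$, and $t^n=n\dt$. We identify a grid function $(u_j)_{j=1}^M$ with the step function equal to $u_j$ on $(x_{j-1},x_j)$. Its ghost values, interface values, and upwind differences are
$$
\begin{pmatrix}u_0^+\\u_{M+1}^-\end{pmatrix}:=\cK\begin{pmatrix}u_M^+\\u_1^-\end{pmatrix},\qquad
U_j:=\begin{pmatrix}u_j^+\\u_{j+1}^-\end{pmatrix},\quad j=0,\ldots,M,\qquad (Du)_j:=\frac{U_j-U_{j-1}}{\dx}.
$$
The pair $U_0,U_M$ satisfies \eqref{2.3}, and
\begin{equation}\label{2.5}
u_j=\Pi_+U_j+\Pi_-U_{j-1}=\frac{U_j+U_{j-1}}{2}+\frac{\dx}{2}J(Du)_j.
\end{equation}
In this notation, the upwind scheme of \cite[Appendix C]{CHK25} is
\begin{equation}\label{2.6}
u^{n+1}=Gu^n,\qquad G:=I-\dt\,(\Lambda D+B).
\end{equation}
The exact decay rates of the energy are
$$
\nu(B):=-\lim_{t\to\infty}\frac1t\ln\|e^{-tH_B}\|^2,\qquad \nu_\Delta(B):=-\lim_{n\to\infty}\frac1{t^n}\ln\|G^n\|^2.
$$

\begin{rmk}
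In \cite{CHK25}, the data depend on a random variable $\xi$ with density $\rho$, and \eqref{2.6} is applied separately at each node $\xi_k$. The Lyapunov function $\mathcal L^n$ used there is equivalent to $\Delta\xi\sum_k\|u^n(\xi_k)\|^2\rho(\xi_k)$, with constants determined by its weights. Hence, a bound on $\|G^n\|$ that is uniform over $\cB_\beta$ gives a bound on $\mathcal L^n/\mathcal L^0$, even if $B=B(\xi)\in\cB_\beta$ is random. Conversely, if $\nu>\nu_\Delta(B)$, then no estimate $\mathcal L^n\le C_Be^{-\nu t^n}\mathcal L^0$ can hold for all $n$ and all real data, whatever the weights and the constant $C_B$ are.
\end{rmk}

\section{The Guaranteed Decay Rate}\label{sec3}
In this section, we bound a time-harmonic solution by its boundary values and deduce the decay estimates. We start with an elementary bound that does not use the dissipativity of the source.

\begin{prop}\label{prop1}
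Let $Z\in\C^{n\times n}$ satisfy $\|Z+Z^*\|\le a$, where $a\ge1$. If $y'=Zy+g$ on $[0,1]$, then
$$
\|y\|_{L^\infty}\le C_n\,a^{n-1}\big(|y(0)|+|y(1)|+\|g\|_{L^1}\big),
$$
where $C_n$ depends only on $n$.
\end{prop}
\begin{proof}
After a unitary change of variables, $Z$ is upper triangular. Its entries above the diagonal are then entries of $Z+Z^*$ and are bounded by $a$. We integrate the $i$th equation from $x=0$ if $\re Z_{ii}\le0$, and from $x=1$ otherwise. In both cases,
$$
\|y_i\|_{L^\infty}\le|y(0)|+|y(1)|+\|g\|_{L^1}+a\sum_{\ell>i}\|y_\ell\|_{L^\infty},
$$
and the claim follows by descending induction on $i$.
\end{proof}

For a dissipative source, the power is also limited by the number of waves traveling in the minority direction.

\begin{prop}\label{prop2}
For all $\beta\ge1$, $B\in\cB_\beta$, $\omega\in\R$, and $U\in H^1(0,1;\C^p)$,
\begin{equation}\label{3.1}
\|U\|_{L^\infty}\le C\beta^d\,\cR,\qquad \cR:=|U(0)|+|U(1)|+\|\ii\omega U+\Lambda U'+BU\|.
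\end{equation}
\end{prop}
\begin{proof}
The function $w:=|\Lambda|^{1/2}U$ solves $w'=Aw+g$, where
$$
A:=-\ii\omega\Lambda^{-1}-J|\Lambda|^{-1/2}B|\Lambda|^{-1/2},\qquad\|g\|_{L^1}\le C\cR.
$$
We denote the blocks of $A$ by $A_{\pm\pm}$. Since $\omega$ enters only through a purely imaginary diagonal matrix,
\begin{equation}\label{3.2}
JA+A^*J\le0,\qquad \|A+A^*\|+\|A_{+-}\|+\|A_{-+}\|\le C\beta.
\end{equation}
Proposition \ref{prop1} gives \eqref{3.1} with the power $p-1$, so it remains to obtain the power $2r$. No boundary condition is imposed on $U$, and the substitution $x\mapsto1-x$ reverses all of the speeds. We may therefore assume that $r=p-m$.

We first recall the classical fixed point construction of an invariant nonnegative subspace; see \cite{AI89}. The $m$-dimensional subspaces on which $w^*Jw\ge0$ are precisely the graphs $\{(y,\Gamma y):y\in\C^m\}$ of the matrices $\Gamma\in\C^{r\times m}$ with $\|\Gamma\|\le1$. By \eqref{3.2}, the matrix $e^{-\tau A}$ with $\tau>0$ does not decrease $w^*Jw$. It thus induces a continuous map of the ball $\|\Gamma\|\le1$ into itself, which has a fixed point $\Gamma_\tau$ by Brouwer's theorem. The graph of $\Gamma_\tau$ is invariant under $(I-e^{-\tau A})/\tau$. Letting $\tau\to0$ along a subsequence, we find $\Gamma$ with $\|\Gamma\|\le1$ whose graph is invariant under $A$.

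Set $X:=A_{++}+A_{+-}\Gamma$ and $P:=I-\Gamma^*\Gamma$, so that $0\le P\le I$. The invariance of the graph and the restriction of the first inequality in \eqref{3.2} to it give
\begin{equation}\label{3.3}
\Gamma X=A_{-+}+A_{--}\Gamma,\qquad PX+X^*P\le0.
\end{equation}

We now estimate $w$ in three stages. By \eqref{3.3}, the $r$-dimensional function $y:=w^--\Gamma w^+$ solves
$$
y'=(A_{--}-\Gamma A_{+-})y+g^--\Gamma g^+,
$$
and hence $\|y\|_{L^\infty}\le C\beta^{r-1}\cR$ by \eqref{3.2} and Proposition \ref{prop1}.

Next, $(w^+)'=Xw^++A_{+-}y+g^+$. By \eqref{3.3}, the function $q:=|P^{1/2}w^+|$ satisfies $(q^2)'\le2q\,|A_{+-}y+g^+|$, which yields $\|q\|_{L^\infty}\le C\beta^r\cR$. We can thus write
\begin{equation}\label{3.4}
w^+=\Gamma^*w^-+\widetilde w,\qquad\widetilde w:=Pw^+-\Gamma^*y,\qquad|\widetilde w|\le q+|y|\le C\beta^r\cR.
\end{equation}

Finally, substituting \eqref{3.4} into the equation for $w^-$ gives a second $r$-dimensional system,
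$$
(w^-)'=(A_{--}+A_{-+}\Gamma^*)w^-+A_{-+}\widetilde w+g^-.
$$
Proposition \ref{prop1} implies $\|w^-\|_{L^\infty}\le C\beta^{r-1}\beta^{r+1}\cR=C\beta^{2r}\cR$, and \eqref{3.4} gives the same bound for $w^+$.
\end{proof}

\begin{thm}\label{thm1}
Let $\theta\in(0,1)$. There exist $c,c_0>0$ such that the following holds for all $\beta\ge1$ and $B\in\cB_\beta$.

{\rm(i)} For all $t\ge0$, we have $\|e^{-tH_B}\|^2\le e^{\pi}\exp(-c\beta^{-2d}t)$.

{\rm(ii)} If the time step satisfies
\begin{equation}\label{3.5}
\lambda\frac{\dt}{\dx}\le\theta,\qquad\dt\,\beta^2\le c_0\big(\dx+\beta^{-2d}\big),
\end{equation}
then $\|G^n\|^2\le4\exp\big(-c(\dx+\beta^{-2d})t^n\big)$ for all $n\ge0$.
\end{thm}
\begin{proof}
(i) Let $U$ belong to the domain of $H_B$ with $\|U\|=1$, and let $f:=(\ii\omega+H_B)U$ with $\omega\in\R$. Taking the real part of the inner product of $f$ and $U$ and using \eqref{2.4}, we get $|U(0)|^2+|U(1)|^2\le C\|f\|$. Proposition \ref{prop2} then gives $1\le C\beta^d(\|f\|^{1/2}+\|f\|)$, and hence $\|f\|\ge c\beta^{-2d}$. It remains to apply the following theorem from \cite{Wei21}: if $H$ is m-accretive on a Hilbert space and $\|(\ii\omega+H)U\|\ge a\|U\|$ for all real $\omega$ and all $U$ in its domain, then $\|e^{-tH}\|\le e^{\pi/2-at}$.

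(ii) We set $\nu_0:=\dx+\beta^{-2d}\le2$ and $\cD(u):=|U_0|^2+|U_M|^2+\dx\|Du\|^2$. It follows from \eqref{2.5} that
$$
2\re\langle\Lambda Du,u\rangle=U_M^*\Lambda U_M-U_0^*\Lambda U_0+\dx\,\big\||\Lambda|^{1/2}Du\big\|^2,
$$
while the CFL condition and Young's inequality give
$$
\dt\,\|(\Lambda D+B)u\|^2\le\frac{1+\theta}{2}\,\dx\,\big\||\Lambda|^{1/2}Du\big\|^2+C_1\dt\,\beta^2\|u\|^2.
$$
Together with \eqref{2.4} and $B+B^\top\ge0$, these relations yield
\begin{equation}\label{3.6}
\|Gu\|^2\le\big(1+C_1\dt^2\beta^2\big)\|u\|^2-c\,\dt\,\cD(u).
\end{equation}

Our next goal is a resolvent bound. Let $\|u\|=1$, $|z|=1$, and
$$
s:=\frac{z-1}{\dt},\qquad f:=\frac{(z-G)u}{\dt}=su+\Lambda Du+Bu,\qquad\eta:=\|f\|+\dt\,\beta^2.
$$
We claim that the CFL condition alone implies
\begin{equation}\label{3.7}
\eta\ge\eta_0\nu_0
\end{equation}
with a constant $\eta_0\in(0,\lambda]$. We may assume that $\eta\le1$. Since $\|Gu\|^2\ge1-2\dt\|f\|$, the estimate \eqref{3.6} gives $\cD(u)\le C\eta$.

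Let $U$ be the piecewise linear function with $U(x_j)=U_j$. Then $U'=Du$, and $\|U-u\|\le\dx\|Du\|$ by \eqref{2.5}. Therefore, $1\le|U_0|+2\|Du\|\le C\sqrt{\eta/\dx}$, which shows that
\begin{equation}\label{3.8}
\dx\le C\eta,\qquad\|U-u\|\le\dx\|Du\|\le C\sqrt{\dx\,\eta}\le C\eta.
\end{equation}
We write $s=-\gamma+\ii\omega$. The equation for $f$ gives $|s|\le\lambda\|Du\|+2\beta$, and $|z|=1$ means that $\gamma=\dt|s|^2/2$. Hence, $0\le\gamma\le C\eta$. In the identity
$$
\ii\omega U+\Lambda U'+BU=f+\gamma u+(\ii\omega+B)(U-u),
$$
the norm of the right-hand side is thus at most $C\eta+C(\|Du\|+\beta)\dx\|Du\|\le C\beta\eta$. Applying Proposition \ref{prop2} and using $d+1\le2d$, we obtain
$$
1\le\|U\|+C\eta\le C\beta^d\big(\sqrt\eta+\beta\eta\big)\le C\Big(\sqrt{\beta^{2d}\eta}+\beta^{2d}\eta\Big).
$$
Thus $\eta\ge c\beta^{-2d}$, which together with \eqref{3.8} proves \eqref{3.7}.

If \eqref{3.5} holds with $c_0\le\eta_0/2$, then \eqref{3.7} implies
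\begin{equation}\label{3.9}
\|(z-G)u\|\ge\alpha\|u\|\quad\text{for all }u\text{ and }|z|=1,\qquad\alpha:=\tfrac12\eta_0\nu_0\dt\le1.
\end{equation}
We conclude with a discrete version of the time cut-off used in \cite{Wei21}. Let $n_0:=\lceil5/\alpha\rceil\le6/\alpha$. By \eqref{3.6}, for $0\le n\le2n_0$ and sufficiently small $c_0$,
\begin{equation}\label{3.10}
\|G^n\|^2\le\exp\big(2n_0C_1\dt^2\beta^2\big)\le\exp(24C_1c_0/\eta_0)\le2.
\end{equation}
Set $\chi_n:=\min\{n,2n_0-n\}$ and $w^n:=\chi_nG^nu$ for $0\le n\le2n_0$, and extend both by zero. Then $w^{n+1}-Gw^n=\pm G^{n+1}u$ for $0\le n<2n_0$, and this difference vanishes for all other $n$. Parseval's identity and \eqref{3.9} give
$$
\alpha^2\sum_n\chi_n^2\|G^nu\|^2\le\sum_{n=1}^{2n_0}\|G^nu\|^2\le4n_0\|u\|^2.
$$
We have $\sum_n\chi_n^2\ge\frac23n_0^3$, and $\|G^{2n_0}u\|^2\le2\|G^nu\|^2$ for $0\le n\le2n_0$ by \eqref{3.10}. It follows that $\|G^{2n_0}\|^2\le12(\alpha n_0)^{-2}\le\frac12$. Using \eqref{3.10} once more, we arrive at $\|G^n\|^2\le4\cdot2^{-n/(2n_0)}\le4\cdot2^{-\eta_0\nu_0t^n/24}$.
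\end{proof}

\begin{rmk}
If all of the speeds are positive, then \eqref{1.1} gives $d=0$. In this case, the single weight $e^{-\mu x}$ with a small $\mu>0$ can be used for all components, and it yields a rate for \eqref{2.1} that is independent of $B$. The loss studied here is caused by waves traveling in opposite directions.
\end{rmk}

\begin{rmk}
For symmetric $B$, the worst effect is classical overdamping. In the proof of (i), one then has $\|BU\|^2\le\beta\langle BU,U\rangle\le\beta\|f\|$, and \eqref{3.1} with the zero source gives $\nu(B)\ge c/\beta$. Conversely, take $\Lambda=\diag(1,-1)$, $\cK=\kappa I$ with $|\kappa|<1$, and $B=\frac\beta2\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ with $\beta>2\pi$. The functions
$$
u^\pm=e^{-\gamma t}\big[k\cos k(x-\tfrac12)\pm\gamma\sin k(x-\tfrac12)\big],\qquad\gamma=\tfrac12\big(\beta-\sqrt{\beta^2-4k^2}\big)\le\frac{2k^2}{\beta},
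$$
solve \eqref{2.1} and \eqref{2.3} if $(1-\kappa)k\cos\frac k2=(1+\kappa)\gamma\sin\frac k2$. This equation has a root $k\in(0,\pi)$, so that $\nu(B+\beta^{-1}I)\le(4\pi^2+2)/\beta$. A rate independent of $B$ is therefore impossible even for symmetric positive definite matrices. The higher powers in \eqref{1.1} require a skew-symmetric part.
\end{rmk}

\section{Sharpness of Theorem \ref{thm1}}\label{sec4}
In this section, we construct sources of size $1/\eps$ with a mode whose amplitude is of order one inside the interval and of order $\eps^d$ at its ends. Such a mode loses energy at a rate of order $\eps^{2d}$. Its frequency and wave number are close to $\omega_0/\eps$ and $k_0/\eps$, where
\begin{equation}\label{4.1}
\omega_0:=0,\quad k_0:=0\quad\text{if }p\ne2m,\qquad\qquad\omega_0:=1,\quad k_0:=-\frac1p\tr\Lambda^{-1}\quad\text{if }p=2m.
\end{equation}

\subsection{Construction of the Source Matrices}
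\begin{prop}\label{prop3}
There exist $\eps_0>0$ and a continuous family of real skew-symmetric matrices $S_\eps$, $0\le\eps\le\eps_0$, such that $N_\eps:=-\ii\omega_0\Lambda^{-1}-\ii k_0I-JS_\eps$ satisfies
\begin{equation}\label{4.2}
\prod_{\ell=0}^d\big(N_\eps-\ii\pi\eps(d-2\ell)I\big)=0,\qquad\rank N_0^d=1.
\end{equation}
\end{prop}
\begin{proof}
The case $p=2m$ is treated in Appendix \ref{appa}. For $p\ne2m$, we have $d=2r$ and use the standard representation of $\mathfrak{sl}_2$ on the real polynomials in $y$ of degree at most $d$. Let
$$
N_\eps:=(1+\pi^2\eps^2y^2)\partial_y-d\,\pi^2\eps^2y,\qquad\text{that is,}\qquad N_\eps y^\ell=\ell y^{\ell-1}-\pi^2\eps^2(d-\ell)y^{\ell+1}.
$$
This is a rescaled Sylvester--Kac matrix; see \cite{TT91}. For $\eps>0$, it has the eigenfunctions $(1+\ii\pi\eps y)^{d-\ell}(1-\ii\pi\eps y)^\ell$ with the eigenvalues $\ii\pi\eps(d-2\ell)$, $\ell=0,\ldots,d$. Since $N_0=\partial_y$, both properties in \eqref{4.2} hold.

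We define a bilinear form by $[y^\ell,y^k]:=(-1)^\ell\,\ell!\,k!$ if $\ell+k=d$, and $[y^\ell,y^k]:=0$ otherwise. It is symmetric because $d$ is even. We also have $[N_\eps y^\ell,y^k]+[y^\ell,N_\eps y^k]=0$: the two terms vanish unless $\ell+k=d\pm1$, and in these cases they cancel.

The form splits into $r$ planes of signature $(1,1)$ and the line spanned by $y^r$. Since $p\ne2m$, there are $r$ speeds of one sign and at least $r+1$ of the other. After a possible change of sign, the form is therefore isometric to the restriction of $v^\top Jw$ to a coordinate subspace of $\R^p$. We transfer $N_\eps$ to this subspace and set it equal to zero on the remaining coordinate vectors. This preserves \eqref{4.2}, because the factor with $\ell=r$ is $N_\eps$ itself. The matrix $S_\eps:=-JN_\eps$ is real and skew-symmetric.
\end{proof}

From now on, we use the real skew-symmetric sources
\begin{equation}\label{4.3}
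B_\eps:=\eps^{-1}|\Lambda|^{1/2}S_\eps|\Lambda|^{1/2},\qquad\|B_\eps\|+\eps^{2d}\le C_2/\eps,
\end{equation}
where $C_2\ge1$ is a constant.

\subsection{Slowly Decaying Modes}
We look for eigenvalues of the form
\begin{equation}\label{4.4}
s=\frac{\ii\omega_0}{\eps}-\sigma\eps^{2d},\qquad\sigma\in\C.
\end{equation}

\begin{prop}\label{prop4}
There exist $R>0$, $c_1\in(0,1]$, and $\bar\lambda\in(0,\lambda]$, depending only on $\Lambda$ and $\cK$, with the following properties. Let $\bar\tau>0$, let $\eps$ be sufficiently small in terms of $\Lambda$, $\cK$, and $\bar\tau$, and let $B=B_\eps$.

{\rm(i)} The operator $-H_B$ has an eigenvalue \eqref{4.4} with $|\sigma|<R$.

{\rm(ii)} If $k_0=0$ and $\dx\le c_1\eps^{2d}$, then $-(\Lambda D+B)$ has an eigenvalue \eqref{4.4} with $|\sigma|<R$.

{\rm(iii)} If $\dx=\tau\eps^{2d+2}$ with $\tau\le\bar\tau$, then $-(\Lambda D+B)$ has an eigenvalue \eqref{4.4} with $|\sigma-\frac12\tau k_0^2\bar\lambda|<R$.
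\end{prop}
\begin{proof}
In the variables $w=|\Lambda|^{1/2}U$, the equation $sU+\Lambda U'+B_\eps U=0$ becomes
$$
w'=Aw,\qquad A:=\frac{N_\eps+\ii k_0I}{\eps}+\sigma\eps^{2d}\Lambda^{-1},
$$
and $\cK$ is replaced by $\widehat\cK$. All of the limits below are taken as $\eps\to0$ and are uniform for $|x|\le1$ and bounded $\sigma$.

\emph{Step 1: the propagator for $\sigma=0$.} Let $\Psi(x):=e^{xN_\eps/\eps}$. By \eqref{4.2},
$$
\Psi(x)=\sum_{\ell=0}^de^{\ii\pi(d-2\ell)x}P_\ell,\qquad P_\ell=\prod_{k\ne\ell}\frac{N_\eps-\ii\pi\eps(d-2k)I}{2\ii\pi\eps(k-\ell)},\qquad
\eps^dP_\ell\to\frac{(-1)^\ell N_0^d}{(2\ii\pi)^d\,\ell!\,(d-\ell)!}.
$$
The binomial formula shows that $\eps^d\Psi(x)\to\sin^d(\pi x)N_0^d/(\pi^dd!)$. Let $\phi$ be the positive multiple of $\sin^d(\pi x)$ with $\int_0^1\phi^2\,{\rm d}x=1$. For a positive multiple $N_*$ of $N_0^d$, we then have
\begin{equation}\label{4.5}
\Psi(1)=(-1)^dI,\qquad\eps^d\Psi(x)\to\phi(x)N_*,\qquad\|\Psi(x)\|+\|\Psi'(x)\|\le C\eps^{-d}.
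\end{equation}
The matrix $JN_\eps$ is skew-Hermitian, and $N_0^{d+1}=0$ by \eqref{4.2}. Consequently,
\begin{equation}\label{4.6}
\Psi^{-1}=J\Psi^*J,\qquad JN_*^*=(-1)^dN_*J,\qquad N_*^2=0.
\end{equation}
We introduce $L:=JN_*^*|\Lambda|^{-1}N_*$. Since $JL$ is Hermitian, positive semidefinite, and of rank one, $L=vv^*J$ for some $v\ne0$. By \eqref{4.6}, the vector $v$ spans the range of $N_*$, and $N_*L=L^2=0$. In particular, $v^*Jv=0$. Because $N_*$ has rank one, we also have
\begin{equation}\label{4.7}
JN_*^*N_*=\bar\lambda L,\qquad\bar\lambda:=\frac{|v|^2}{v^*|\Lambda|^{-1}v}\in(0,\lambda].
\end{equation}

\emph{Step 2: the propagator for bounded $\sigma$.} We write $e^{xA}=e^{\ii k_0x/\eps}\Psi(x)Y(x)$. Then $Y(0)=I$ and
$$
Y'=\sigma\eps^{2d}J\Psi^*|\Lambda|^{-1}\Psi\,Y.
$$
By \eqref{4.5}, the coefficient of this equation converges to $\sigma\phi^2L$. Hence, $Y$ and $Y'$ are bounded, and $Y(x)\to I+\sigma\big(\int_0^x\phi^2\big)L$. It follows that
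\begin{equation}\label{4.8}
e^A=\zeta_\eps\big(I+\sigma L+o(1)\big),\qquad\zeta_\eps:=(-1)^de^{\ii k_0/\eps}.
\end{equation}
Differentiating $e^{xA}$ in $x$ and using $N_*L=0$, we also obtain
\begin{equation}\label{4.9}
Ae^{xA}=\frac{\ii k_0e^{\ii k_0x/\eps}}{\eps^{d+1}}\big(\phi(x)N_*+o(1)\big)+O(\eps^{-d}).
\end{equation}

\emph{Step 3: the boundary condition.} For $T\in\C^{p\times p}$, there exists $w_0\ne0$ such that the pair $w_0,Tw_0$ satisfies the boundary condition if and only if
$$
\Theta(T):=\det\big(\Pi_++\Pi_-T-\widehat\cK(\Pi_+T+\Pi_-)\big)=0.
$$
For $|\zeta|=1$, set $F_\zeta(\sigma):=\Theta\big(\zeta(I+\sigma L)\big)$. This function is affine in $\sigma$, since $L$ has rank one. By \eqref{2.4}, a pair $w_0,\zeta w_0$ satisfies the boundary condition only if $w_0=0$. Thus $F_\zeta(0)\ne0$, and $|F_\zeta(0)|\ge c$ by compactness.

For the same reason, there is a unique $w_0$ such that the pair $w_0,\zeta(w_0+v)$ satisfies the boundary condition. For this pair, \eqref{2.4} and $v^*Jv=0$ give
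$$
2\re(v^*Jw_0)\ge c\big(|w_0|^2+|w_0+v|^2\big)\ge\frac c2|v|^2.
$$
The number
\begin{equation}\label{4.10}
\sigma_\zeta:=(v^*Jw_0)^{-1}
\end{equation}
is therefore bounded uniformly in $\zeta$. It is a zero of $F_\zeta$, because $(I+\sigma_\zeta L)w_0=w_0+v$. With $R:=2\sup_\zeta|\sigma_\zeta|$, we have $|F_\zeta(\sigma)|=|F_\zeta(0)|\,|1-\sigma/\sigma_\zeta|\ge c$ on the circle $|\sigma|=R$. By Rouch\'e's theorem, there exists $\delta>0$ with the following property.
\begin{itemize}
\item[$(*)$] If $|\zeta|=1$, and $T(\sigma)$ is analytic near the disk $|\sigma|\le R$ with $\|T(\sigma)-I-\sigma L\|\le\delta$ on this disk, then $\Theta(\zeta T(\sigma))$ has a zero with $|\sigma|<R$.
\end{itemize}
Part (i) follows from $(*)$ and \eqref{4.8}.

\emph{Step 4: the scheme.} By \eqref{2.5}, the equation $su+\Lambda Du+B_\eps u=0$ reads
$$
W_j-W_{j-1}=\dx\,A(\Pi_+W_j+\Pi_-W_{j-1}),\qquad W_j:=|\Lambda|^{1/2}U_j.
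$$
In both (ii) and (iii), $\dx\|A\|\to0$. This recursion is thus equivalent to $W_j=\cT W_{j-1}$, where
$$
\cT:=I+\dx\,(I-\dx A\Pi_+)^{-1}A
$$
is analytic in $\sigma$. Every zero of $\Theta(\cT^M)$ gives a nonzero sequence $(U_j)$ satisfying the boundary condition. The grid function $u$ defined by \eqref{2.5} has these interface values, so it is nonzero and is an eigenvector.

Expanding $\cT$ and the exponential, we find
$$
\cT-e^{\dx A}=\dx^2A\,\Xi\,A,\qquad\Xi:=\Pi_+(I-\dx A\Pi_+)^{-1}-\sum_{n\ge0}\frac{(\dx A)^n}{(n+2)!}\to\frac12J.
$$
Multiplying the matrices $e^{-x_jA}\cT e^{x_{j-1}A}$ together results in
\begin{equation}\label{4.11}
\cT^M=e^A(I+\dx\,Q_M)\cdots(I+\dx\,Q_1),\qquad Q_j:=\dx\,\big(Ae^{-x_jA}\big)\,\Xi\,\big(Ae^{x_{j-1}A}\big).
\end{equation}

In case (ii), \eqref{4.9} gives $\|Q_j\|\le C\dx\,\eps^{-2d}\le Cc_1$ for $|\sigma|\le R$. The product of the $M$ factors in \eqref{4.11} then differs from $I$ by at most $e^{Cc_1}-1$. For sufficiently small $c_1$, the claim follows from \eqref{4.8} and $(*)$.

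In case (iii), we set $a:=\frac12\tau k_0^2\bar\lambda$. We use \eqref{4.9} together with $\dx/\eps\to0$ and $\phi(-x)=(-1)^d\phi(x)$, and then \eqref{4.6} and \eqref{4.7}, to get
$$
Q_j=-\tfrac12\tau k_0^2\,\phi(x_j)^2(-1)^dN_*JN_*+o(1)=-a\,\phi(x_j)^2L+o(1),
$$
uniformly in $j$ and $\tau\le\bar\tau$. Since $L^2=0$, the product of the $M$ factors in \eqref{4.11} equals $I-aL+o(1)$. Hence, $\cT^M=\zeta_\eps\big(I+(\sigma-a)L+o(1)\big)$, and it remains to apply $(*)$ in the variable $\sigma-a$.
\end{proof}

\subsection{The Worst Decay Rate}
We can now match the estimates of \S\ref{sec3}.

\begin{thm}\label{thm2}
There exist $\beta_0,h_0,C>0$, depending only on $\Lambda$ and $\cK$, such that the following holds for $\beta\ge\beta_0$.

{\rm(i)} There is a positive definite $B\in\cB_\beta$ with $\nu(B)\le C\beta^{-2d}$. Consequently,
$$
c\,\beta^{-2d}\le\inf_{B\in\cB_\beta}\nu(B)\le C\beta^{-2d}.
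$$

{\rm(ii)} Let $\lambda\dt\le\dx\le h_0$. If $p=2m$ and $\tr\Lambda^{-1}\ne0$, assume in addition that $\dx\le\beta^{-2p}$. Then there is a positive definite $B\in\cB_\beta$ with $\nu_\Delta(B)\le C(\dx+\beta^{-2d})$. If \eqref{3.5} holds as well, then
$$
c\big(\dx+\beta^{-2d}\big)\le\inf_{B\in\cB_\beta}\nu_\Delta(B)\le C\big(\dx+\beta^{-2d}\big).
$$
\end{thm}
\begin{proof}
The left inequalities follow from Theorem \ref{thm1}. For the right ones, we take $B=B_\eps+\eps^{2d}I$. This matrix is positive definite, and by \eqref{4.3} it belongs to $\cB_\beta$ whenever $\eps\ge C_2/\beta$. The added multiple of the identity replaces $\sigma$ by $\sigma+1$ in Proposition \ref{prop4}. Part (i) follows from Proposition \ref{prop4}(i) with $\eps=C_2/\beta$, since $\nu(B)\le-2\re s$.

In part (ii), if $k_0=0$, we apply Proposition \ref{prop4}(ii) with $\eps=\max\{C_2/\beta,\,(\dx/c_1)^{1/(2d)}\}$. If $k_0\ne0$, then $2d+2=2p$, and we apply Proposition \ref{prop4}(iii) with $\eps=C_2/\beta$ and $\bar\tau=1$. In either case, $\eps$ is as small as needed when $\beta_0$ is large and $h_0$ is small. The matrix $G$ then has an eigenvalue $1+\dt\,s$ of modulus at least $1-C\dt\,\eps^{2d}\ge\frac12$. Therefore, $\nu_\Delta(B)\le C\eps^{2d}\le C(\dx+\beta^{-2d})$.
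\end{proof}

\begin{rmk}
By rescaling $x$ and $t$, the worst decay rate on an interval of large length $\ell$ with $B\in\cB_1$ is of order $\ell^{-2d-1}$. For two waves in each direction, this is $\ell^{-7}$. Thus, in the model \eqref{2.1}, tuning the source to the length goes beyond the fifth power associated with degenerate band edges \cite{FV05,NOC17}, and no tuning goes beyond the seventh. This is consistent with the exponent observed for a different model in \cite{KSKP21}.
\end{rmk}

\section{Extensions of Theorem \ref{thm2} and Examples}\label{sec5}
In this section, we apply the preceding results to computations with a fixed CFL number and to unbounded random sources, and then work out two examples.

\subsection{Extension to a Fixed CFL Number}
At a fixed CFL number and for large $\beta$, the condition \eqref{3.5} requires of order $\beta^{2d+2}$ cells. For $p=2m$, the modes of Proposition \ref{prop4} oscillate in time and are amplified by the forward Euler step. This can make such a fine grid necessary for stability.

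\begin{thm}\label{thm3}
Let $p=2m$ and $\lambda\dt=\theta\dx$, where
\begin{equation}\label{5.1}
\Big(\frac\lambda p\tr\Lambda^{-1}\Big)^2<\theta<1.
\end{equation}
There exist $c,C,h_1>0$, depending only on $\Lambda$, $\cK$, and $\theta$, such that the following holds for $\beta\ge1$. If $\dx\le c\beta^{-2p}$, then the scheme \eqref{2.6} is exponentially stable for every $B\in\cB_\beta$. If $C\beta^{-2p}\le\dx\le h_1$, then it has an exponentially growing solution for some positive definite $B\in\cB_\beta$.
\end{thm}
\begin{proof}
Since $2p=2d+2$, the first claim follows from Theorem \ref{thm1}(ii). For the second one, we note that $\vartheta:=\theta/\lambda-\lambda k_0^2$ is positive by \eqref{5.1}, and set
$$
\tau:=\frac{2R+3}{\vartheta},\qquad\eps:=\Big(\frac\dx\tau\Big)^{1/(2p)},\qquad B:=B_\eps+\eps^{2d}I.
$$
By \eqref{4.3}, $B\in\cB_\beta$ if $\dx\ge\tau C_2^{2p}\beta^{-2p}$. As $\dx\to0$, Proposition \ref{prop4}(iii) provides an eigenvalue $s$ of $-(\Lambda D+B)$ such that
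$$
2\re s\ge-\big(2R+2+\tau\lambda k_0^2\big)\eps^{2d},\qquad\dt\,|s|^2=\Big(\frac{\theta\tau}\lambda+o(1)\Big)\eps^{2d}.
$$
Hence, $|1+\dt\,s|^2\ge1+\dt\,(1+o(1))\eps^{2d}>1$ for all sufficiently small $\dx$.
\end{proof}

\subsection{Extension to Gaussian Source Terms}
For random data, the decay rate obtained in \cite{CHK25} does not depend on the probability density. The situation changes when the source is random and unbounded.

\begin{thm}\label{thm4}
Let $B=bI+a\,\xi$, where $b\ge0$, $a>0$, and $\xi$ is a skew-symmetric matrix whose entries above the diagonal are independent standard normal variables. There exist $c,C,t_0>0$, depending only on $\Lambda$, $\cK$, and $a$, such that
$$
\exp\big(-2bt-Ct^{1/(d+1)}\big)\le\mathbb E\,\|e^{-tH_B}\|^2\le\exp\big(-2bt-ct^{1/(d+1)}\big),\qquad t\ge t_0.
$$
\end{thm}
\begin{proof}
The term $bI$ contributes the exact factor $e^{-2bt}$, so we take $b=0$. Let $\beta:=t^{1/(2d+2)}$, which gives $t\beta^{-2d}=\beta^2=t^{1/(d+1)}$. The event $\|B\|>\beta$ has probability at most $Ce^{-c\beta^2}$, and on this event we use $\|e^{-tH_B}\|\le1$. On its complement, $\|e^{-tH_B}\|^2\le Ce^{-c\beta^2}$ by Theorem \ref{thm1}(i). This proves the upper bound.

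For the lower bound, let $\eps=1/\beta$. Proposition \ref{prop4}(i) gives $\|e^{-tH_{B_\eps}}\|\ge e^{-R\beta^2}$. Duhamel's formula for two contraction semigroups yields
$$
\|e^{-tH_B}-e^{-tH_{B_\eps}}\|\le t\,\|B-B_\eps\|.
$$
Thus, $\|e^{-tH_B}\|\ge\frac12e^{-R\beta^2}$ whenever $\|B-B_\eps\|\le\delta_t:=e^{-R\beta^2}/(2t)$. Since $B_\eps$ is skew-symmetric and $\|B_\eps\|\le C_2\beta$, the probability of this event is at least $c\,\delta_t^{\,p(p-1)/2}e^{-C\beta^2}$. The lower bound follows because $\ln t=o(\beta^2)$.
\end{proof}

In particular, the exponential decay rate of $\mathbb E\,\|e^{-tH_B}\|^2$ is exactly $2b$ for every $a>0$. The boundary feedback adds nothing to it, however small the variance is.

\subsection{Examples}
\paragraph{Example 1.} Let $p=3$, $m=2$, and $\cK=\kappa I$ with $|\kappa|<1$. We take
$$
B=|\Lambda|^{1/2}\begin{pmatrix}0&-\sqrt{b^2+4\pi^2}&-b\\\sqrt{b^2+4\pi^2}&0&0\\b&0&0\end{pmatrix}|\Lambda|^{1/2}.
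$$
This is \eqref{4.3} with $\eps=1/b$ for a family that satisfies \eqref{4.2} with $d=2$. Indeed, $N_\eps$ has the eigenvalues $0$ and $\pm2\ii\pi\eps$, and $N_0^2=(0,-1,1)^\top(0,1,1)$. In the proof of Proposition \ref{prop4}, we then have $\zeta_\eps=1$ and
$$
v=v_0\,(0,1,-1)^\top,\qquad v_0^2=\frac{3}{32\pi^4}\Big(\frac1{\Lambda_2}+\frac1{|\Lambda_3|}\Big),\qquad v^*Jw_0=\frac{1+\kappa}{1-\kappa}\,v_0^2.
$$
By \eqref{4.8}, \eqref{4.10}, and Hurwitz's theorem, $-H_B$ has the eigenvalue
$$
s=-\frac{32\pi^4}{3}\cdot\frac{1-\kappa}{1+\kappa}\cdot\frac{\Lambda_2|\Lambda_3|}{\Lambda_2+|\Lambda_3|}\cdot\frac{1+o(1)}{b^4},\qquad b\to\infty.
$$

\paragraph{Example 2.} The linearized Saint-Venant system in \cite[Example 8]{CHK25} has the speeds $\bar v\pm\sqrt{g\bar h}$ with $\bar h=4$ and $\bar v=5/2$. It is solved there with $\cK=0.8I$, $B=0.1I$, and the CFL number $\theta=1/2$. Here $d=1$, so that the worst decay rate of \eqref{2.1} over $\cB_\beta$ is of order $\beta^{-2}$. For any $g\ge9.8$,
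$$
\Big(\frac\lambda2\tr\Lambda^{-1}\Big)^2=\bigg(\frac{\bar v}{\sqrt{g\bar h}-\bar v}\bigg)^2<\frac49<\theta.
$$
Theorem \ref{thm3} therefore applies, and stability of the scheme for all $B\in\cB_\beta$ sets in at $\dx$ of order $\beta^{-4}$. If $0.1I$ is replaced by $0.1I+a\,\xi$ as in Theorem \ref{thm4}, then $e^{0.2t}\,\mathbb E\,\|e^{-tH_B}\|^2$ lies between $e^{-C\sqrt t}$ and $e^{-c\sqrt t}$ for large $t$.

\section{Conclusion}\label{sec6}
We have shown that a positive definite source of norm at most $\beta$ can reduce the decay rate of a linear strictly hyperbolic system with constant coefficients and strictly dissipative feedback to order $\beta^{-2d}$, and no further. The exponent is determined by the numbers of positive and negative speeds alone. Under the time-step restriction \eqref{3.5}, the upwind scheme decays at a rate at least of order $\dx+\beta^{-2d}$, and this order is attained under the assumptions of Theorem \ref{thm2}.

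Some questions remain open. When $p=2m$ and $\tr\Lambda^{-1}\ne0$, we have not determined the worst discrete rate on grids with $\dx\gg\beta^{-2p}$. The necessity of the second condition in \eqref{3.5} has been shown only in the setting of Theorem \ref{thm3}. For quasilinear systems, it would be of interest to find how the admissible size of the initial data depends on $\beta$.

\appendix
\section{Construction of the Source Matrices in the Case $p=2m$}\label{appa}
In this appendix, we prove Proposition \ref{prop3} for $p=2r$ and $d=2r-1$. We first parametrize the real skew-symmetric matrices, then produce a Jordan block of size $p$, and finally split its eigenvalue.

We write $|\Lambda|^{-1}=\diag(D_+,D_-)$ with $r\times r$ blocks and set
$$
E:=\frac{D_++D_-}{2},\qquad F:=\frac{D_+-D_-}{2}+k_0I,\qquad
V:=\frac1{\sqrt2}\begin{pmatrix}I&I\\\ii I&-\ii I\end{pmatrix},\qquad\Sigma:=\begin{pmatrix}0&I\\I&0\end{pmatrix}.
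$$
The matrix $E$ is positive definite. The diagonal entries $f_1,\ldots,f_r$ of $F$ are strictly increasing by \eqref{2.2}, and their sum is zero by \eqref{4.1}. The matrix $V$ is unitary, and
$$
\overline V=V\Sigma,\qquad V^*JV=\Sigma,\qquad V^*\big(|\Lambda|^{-1}+k_0J\big)V=\begin{pmatrix}E&F\\F&E\end{pmatrix}.
$$
For $X,W\in\C^{r\times r}$ with $X^*=X$ and $W^\top=-W$, we define $S$ by
$$
-\ii S=V\widehat SV^*,\qquad\widehat S:=\begin{pmatrix}X-E&W^*\\W&E-\overline X\end{pmatrix}.
$$
Since $\widehat S$ is Hermitian and $\Sigma\overline{\widehat S}\Sigma=-\widehat S$, the matrix $-\ii S$ is Hermitian and purely imaginary. Hence, $S$ is real and skew-symmetric. The corresponding matrix
$$
N=-\ii\Lambda^{-1}-\ii k_0I-JS=-\ii J\big(|\Lambda|^{-1}+k_0J-\ii S\big)
$$
satisfies
\begin{equation}\label{a1}
V^*NV=-\ii\,\cM(X),\qquad\cM(X):=\begin{pmatrix}Z&2E-\overline X\\X&Z^*\end{pmatrix},\qquad Z:=F+W.
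\end{equation}

We next choose $W$ so that $Z$ is nilpotent of index $r$. At most one of the numbers $f_j$ vanishes, so there is an index $i$ such that $f_j\ne0$ for all $j\ne i$. Since the $f_j$ are distinct and sum to zero, we have a partial fraction expansion
$$
\frac{z^r}{\prod_{j\ne i}(z-f_j)}=z-f_i+\sum_{j\ne i}\frac{w_j^2}{z-f_j}
$$
with some $w_j\in\C$. Let $W_{ij}=-W_{ji}=w_j$ for $j\ne i$, and let all other entries of $W$ vanish. The Schur complement formula gives $\det(zI-Z)=z^r$. Deleting the $i$th row and column of $Z$ leaves an invertible diagonal matrix, so that $\rank Z=r-1$. Thus, $Z$ is similar to a single nilpotent Jordan block. (For $r=1$, this simply means that $Z=0$.)

For $n\ge0$, the matrix $\cM(0)^{n+1}$ is block upper triangular with the upper right block $2E_n$, where
$$
E_n:=\sum_{a+b=n}Z^aE(Z^*)^b
$$
is Hermitian. In particular, the only nonzero block of $\cM(0)^{2r-1}$ is $2Z^{r-1}E(Z^*)^{r-1}$. It has rank one, because $\rank Z^{r-1}=1$ and $E>0$. This is the second property in \eqref{4.2}.

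It remains to split the eigenvalue. We have $\tr\cM(X)=0$. Moreover, $\cM(X)^*=\Sigma\cM(X)\Sigma$, so that the traces of all powers of $\cM(X)$ are real. We can therefore consider the polynomial map
$$
\Phi(X):=\big(\tr\cM(X)^n\big)_{n=2}^{2r}\in\R^{2r-1}
$$
on the real vector space of Hermitian matrices. It satisfies
$$
\Phi(0)=0,\qquad\Phi'(0)X=\big(2n\tr(E_{n-2}X)\big)_{n=2}^{2r}.
$$
Hence, $\Phi'(0)$ is surjective if $E_0,\ldots,E_{2r-2}$ are linearly independent.

To verify this, we take a basis $e_0,\ldots,e_{r-1}$ of $\C^r$ with $Z^*e_0=0$ and $Z^*e_\ell=e_{\ell-1}$ for $\ell\ge1$. Then
$$
e_k^*E_ne_\ell=0\quad\text{if }n>k+\ell,\qquad e_k^*E_ne_\ell=e_0^*Ee_0>0\quad\text{if }n=k+\ell.
$$
Given a nontrivial linear combination of $E_0,\ldots,E_{2r-2}$, let $n$ be the smallest index with a nonzero coefficient. Testing the combination with $e_k$ and $e_\ell$, where $k+\ell=n$, shows that it does not vanish.

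By the implicit function theorem, $\Phi$ has a continuous right inverse near the origin that maps $0$ to $0$. We thus obtain Hermitian matrices $X_\eps$, continuous in $\eps\in[0,\eps_0]$, such that $X_0=0$ and
$$
\tr\cM(X_\eps)^n=\sum_{\ell=0}^d\big(\pi\eps(d-2\ell)\big)^n,\qquad n=1,\ldots,2r,
$$
where both sides vanish for $n=1$. By Newton's identities, the eigenvalues of $\cM(X_\eps)$ are $\pi\eps(d-2\ell)$, $\ell=0,\ldots,d$. This set is symmetric about the origin. The first property in \eqref{4.2} now follows from \eqref{a1} and the Cayley--Hamilton theorem.\hfill$\square$

\end{document}
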